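# A PRODUCT OF $k$ COUNTS TAKES $2^{k-2}+1$ HEADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-layer transformer needs exactly $k$ heads to compare one count with the $k$-th power of another. We prove that comparing a count with a product of $k$ different counts, an inequality of the same degree, takes exactly $2^{k-2}+1$ heads. The lower bound allows any fixed ReLU feed-forward block and any positional encoding. We also determine the number of heads exactly for quadratic forms in the counts, and within a factor of two for all monomials.

---

Each attention head performs one division. Clearing the denominators of $H$ heads gives polynomials of degree $H$, and this fact is behind several recent lower bounds. Anonymous (2026) used it to separate $H$ heads from $H+1$ in the presence of a feed-forward block. Their language $\mathsf{PowGraph}_k$ asks whether $|y|\ge |x|^k$, where $|x|$ is the number of ones in $x$. It takes exactly $k$ heads.

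This suggests that an inequality between counts costs as many heads as its degree. We test the suggestion by letting the $k$ factors come from different words: how many heads does it take to decide whether $|y|\ge |x^1|\cdots|x^k|$? No argument through degree can prove that more than $k$ are needed. It turns out that $k$ is the right answer for two and three factors, and for no larger number.

**Main result:** Deciding whether $|y|\ge g(|x^1|,\dots,|x^k|)$ at all input lengths with a one-layer transformer takes

- exactly $2^{k-2}+1$ heads if $g$ is the product of its $k\ge2$ variables,
- exactly $\max(n_+,n_-)+1$ heads if $g$ is a quadratic form with nonnegative integer coefficients and signature $(n_+,n_-)$.

In particular, a sum of $k$ squares takes $k+1$ heads, so degree two already separates the levels of the head hierarchy. For general monomials our bounds differ by less than a factor of two. They coincide whenever some exponent is one, and they identify all monomials whose cost equals their degree.

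Our constructions use a linear readout and a length-independent, non-additive encoding. The lower bounds concern one network that is correct at every length, and we do not estimate the length at which a network with too few heads first fails. We leave open the exact value for monomials in three or more variables with all exponents at least two.

**Related work** The closest paper is Anonymous (2026). We take from it the model, the reduction in Proposition 2.1, and three devices in the upper bound: partial fractions, a half-integer offset, and storing attention weights in the query. The description of heads as ratios of affine functions is due to Kozachinskiy et al. (2026), and Hsu (2026) derived quantitative degree bounds from it. Van Doornmalen et al. (2026) give another separation of one head from two with a feed-forward block. With several layers, all polynomial inequalities between letter counts are expressible (Sälzer et al., 2025).

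More is known without a feed-forward block. For symmetric functions of a single word, the number of heads equals the threshold degree (Hsu & Xu, 2026; Viswanathan et al., 2026). The latter paper also exhibits a function of threshold degree two that needs at least three heads. Rajaraman et al. (2026) show by counting that almost all $n$-bit functions need $\Omega(2^n/n^2)$ heads. These results are about fixed lengths, at which a large feed-forward block could memorize the answer. To our knowledge, no gap between heads and degree was known for an arbitrary fixed block with unrestricted precision. Our gaps are explicit, exponential in the degree for products, and unbounded at degree two.

The algebraic part of our proof adapts Sylvester's catalecticants, known in complexity theory as the partial derivative method (Nisan & Wigderson, 1997). Following Forbes et al. (2016), we use extremal monomials to treat all multiples of a polynomial at once. Lin et al. (2017) and Rolnick & Tegmark (2018) used derivatives to show that one hidden layer of smooth neurons needs exponential width to approximate a product. In our setting only a comparison has to be correct, and the heads are followed by a network of any fixed depth. The main new step is to remove the positional encoding while preserving the individual heads. It uses simplices of maximal volume, in the manner of barycentric spanners (Awerbuch & Kleinberg, 2008).

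## 1 MODEL AND MAIN RESULT

Throughout, $g(a_1,\dots,a_k)$ is a nonzero homogeneous polynomial of degree $d\ge2$ with nonnegative integer coefficients, and $m=k+1$. For words $x^1,\dots,x^k,y\in\{0,1\}^N$, define

$$\mathsf{Graph}_{g,N}(x^1,\dots,x^k,y)=\mathbf 1\{|y|\ge g(|x^1|,\dots,|x^k|)\}.$$

The choice $g=a_1^d$ gives $\mathsf{PowGraph}_d$.

The $m$ words are interleaved into a string $z\in\{0,1\}^{mN}$. For each $N$, a transformer has an arbitrary embedding $e_N:[mN]\times\{0,1\}\to\mathbb R^D$ and a readout position $\rho_N$. Writing $e_i=e_N(i,z_i)$, head $h$ outputs

$$\frac{\sum_i\exp\big(\langle W_Q^he_{\rho_N},W_K^he_i\rangle\big)\,W_V^he_i}{\sum_i\exp\big(\langle W_Q^he_{\rho_N},W_K^he_i\rangle\big)}.\tag{1}$$

A finite ReLU network maps the head outputs to a real number. We put $T_N(z)=1$ if this number is positive and $T_N(z)=0$ otherwise. The dimensions, the matrices and the network do not depend on $N$. Let $\operatorname{hd}(g)$ be the least number of heads in a transformer with $T_N=\mathsf{Graph}_{g,N}$ for all $N$.

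**Theorem 1.1.** *For every $k\ge2$, we have $\operatorname{hd}(a_1a_2\cdots a_k)=2^{k-2}+1$.*

This is the case $\alpha=(1,\dots,1)$ of the next theorem. Recall that the Newton polytope of a polynomial is the convex hull of its exponent vectors.

**Theorem 1.2.** *Let $k\ge2$ and $\alpha_1\ge\dots\ge\alpha_k\ge1$. Put $d=\sum_i\alpha_i$ and $\tau=\prod_{i=2}^k(\alpha_i+1)$. Then*

$$\max\Big\{d,\ \alpha_1+\frac{\tau}{2}\Big\}\ \le\ \operatorname{hd}(a_1^{\alpha_1}\cdots a_k^{\alpha_k})\ \le\ \alpha_1+\frac{\alpha_k}{\alpha_k+1}\,\tau .$$

*The lower bound also holds for every $g$, in any number of variables, whose Newton polytope has a vertex with nonzero entries $\alpha_1,\dots,\alpha_k$.*

For example, the $k\times k$ permanent needs at least $2^{k-2}+1$ heads.

**Theorem 1.3.** *If $g$ is a quadratic form with $n_+$ positive and $n_-$ negative eigenvalues, then $\operatorname{hd}(g)=\max(n_+,n_-)+1$.*

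**Corollary 1.4.** *A monomial of degree $d\ge2$ takes exactly $d$ heads if and only if it involves at most two variables, or three variables one of which has exponent one.*

## 2 THE LOWER BOUND

### 2.1 FROM HEADS TO SUMS OF FRACTIONS

Signs take values in $\{-1,0,1\}$. The following is Proposition 2.1 of Anonymous (2026), stated so that it records the shape of the polynomials as well as their degree.

**Proposition 2.1.** *For a transformer with $H\ge1$ heads, there are positive integers $E,s$, linear forms $Z_h$ and $A_{j,h}$ on $\mathbb R^E$ for $h\in[H]$ and $j\in[s]$, and a function $F$ with the following property. Put*

$$p_j=\sum_{h=1}^HA_{j,h}\prod_{h'\ne h}Z_{h'} .$$

*For every $N$ there is an affine map $\Phi(z)=w_0+\sum_iz_iw_i$ into $\mathbb R^E$ such that every input with $z_{\rho_N}=0$ satisfies $Z_h(\Phi(z))>0$ for all $h$, and*

$$T_N(z)=F\big(\operatorname{sgn}p_1(\Phi(z)),\dots,\operatorname{sgn}p_s(\Phi(z))\big).\tag{2}$$

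*Proof.* Let $\Phi(z)$ list all numerators and denominators in (1), and let $Z_h$ select the $h$-th denominator. With the readout bit fixed, each summand in (1) depends on one bit, so $\Phi$ is affine.

The ReLU network is piecewise affine with finitely many polyhedral pieces. Its decision therefore depends only on the signs of finitely many fixed affine functions of the head outputs. Each of these has the form $\sum_hA_{j,h}/Z_h$ evaluated at $\Phi(z)$, since a bias $\beta$ can be written as $\beta Z_1/Z_1$. Multiplying by the positive number $\prod_hZ_h$ gives $p_j$. □

Introduce variables $t=(t_0,\dots,t_m)$. Here $t_1,\dots,t_m$ stand for the counts and $t_0$ homogenizes. Consider all tuples

$$(P,Z_1,\dots,Z_H),\qquad P=\sum_{h=1}^HA_h\prod_{h'\neq h}Z_{h'},\tag{3}$$

where $A_h,Z_h$ are now arbitrary real linear forms in $t$. Let $\mathcal C_H$ be the closure of this set under coefficientwise limits. It is preserved by invertible linear substitutions, and by multiplying any one entry by a nonzero number.

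Call a polynomial *$H$-attainable* if it divides the first entry of a tuple in $\mathcal C_H$ all of whose entries are nonzero. The polynomial of interest is

$$f_g=t_0^{d-1}t_m-g(t_1,\dots,t_k).$$

**Plan of the lower-bound proof.** Section 2.2 shows that $f_g$ is not $H$-attainable when $H$ is small. For monomials, we rescale the variables until every denominator becomes a single variable. The heads then fall into groups that cannot cancel one another. To each group we attach a matrix, to which one head contributes rank at most two.

It remains to show that a correct transformer makes $f_g$ attainable. Averaging over positions, as in Anonymous (2026), preserves degree but destroys the form (3). In Section 2.3 we instead find many positions with almost equal vectors $w_i$ and treat them as equal. The resulting error might change a sign. We prevent this by reserving a bounded number of other positions, and placing ones on them so as to move $\Phi(z)$ away from the zeros of the $p_j$. Section 2.4 then lets the counts tend to infinity.

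### 2.2 THE ALGEBRAIC OBSTRUCTION

For $0\le c\le m$, let

$$\Gamma_c=\Big\{\gamma\in\mathbb Z^{m+1}:\ \sum_l\gamma_l=0,\ \ \gamma_l\ge0\text{ for all }l\ne c\Big\}.$$

These are the exponents of the monomials in the ratios $t_l/t_c$. A nonzero element of $\Gamma_c$ has exactly one negative coordinate, namely the $c$-th. In particular, $\Gamma_c\cap\Gamma_{c'}=\{0\}$ for $c\ne c'$.

**Lemma 2.2.** *Suppose that $(P,t_{c_1},\dots,t_{c_H})\in\mathcal C_H$. Let $H_c$ be the number of $h$ with $c_h=c$, and write*

$$Q=\frac{P}{t_{c_1}\cdots t_{c_H}}=\sum_\gamma q_\gamma t^\gamma .$$

1. *If $q_\gamma\ne0$, then $\gamma\in\bigcup_c\Gamma_c$, and $\gamma_c\ge-H_c$ for every $c$.*
2. *For every $c$ there is a matrix $M_c$ of rank at most $2H_c$, with rows and columns indexed by $\Gamma_c$, whose entry $(\gamma,\eta)$ is nonzero exactly when $\gamma+\eta\neq0$ and $q_{\gamma+\eta}\ne0$.*

*Proof.* The inequality $\gamma_c\ge -H_c$ holds because $P$ is a polynomial.

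First consider one fraction $A/Z$ with $Z$ close to $t_c$. In the variables $u=(t_l/t_c)_{l\ne c}$, it has the form

$$\text{const}+\frac{\langle b,u\rangle}{1-\langle \ell,u\rangle}=\text{const}+\sum_{n\ge1}\langle b,u\rangle\langle\ell,u\rangle^{n-1},\qquad\|\ell\|_1<1.\tag{4}$$

The series converges absolutely on the complex torus $|t_0|=\dots=|t_m|=1$, and all its exponents lie in $\Gamma_c$.

For $\gamma\in\Gamma_c$, put

$$\varphi(\gamma)=\prod_{l\ne c}\ell_l^{\gamma_l},\qquad \psi(\gamma)=\frac{d}{d\theta}\Big|_{\theta=0}\prod_{l\ne c}(\ell_l+\theta b_l)^{\gamma_l}.$$

Also put $\pi_0=0$, and $\pi_\gamma=\prod_{l\ne c}\gamma_l!\,/\,(-\gamma_c-1)!$ for $\gamma\ne0$. The $n$-th term of (4) is the derivative of $\frac1n\langle\ell+\theta b,u\rangle^n$ at $\theta=0$. Hence $\pi_\gamma$ times the coefficient of $t^\gamma$ in (4) equals $\psi(\gamma)$, and this is also true for $\gamma=0$. By the product rule,

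$$\psi(\gamma+\eta)=\psi(\gamma)\varphi(\eta)+\varphi(\gamma)\psi(\eta),\tag{5}$$

which is a matrix of rank at most two.

Now take tuples of the form (3) converging to the given tuple. The corresponding sums $\sum_hA_h/Z_h$ converge to $Q$ uniformly on the torus, because the limiting denominators do not vanish there. So their Fourier coefficients converge to the $q_\gamma$. By (4), this proves the first claim.

Define $M_c(\gamma,\eta)=\pi_{\gamma+\eta}\,q_{\gamma+\eta}$. A fraction with $c_h\ne c$ has no exponent in $\Gamma_c\setminus\{0\}$. Thus $M_c$ is an entrywise limit of sums of $H_c$ matrices of the form (5), and all its minors of order $2H_c+1$ vanish. □

**Proposition 2.3.** *Let $\alpha$ be a vertex of the Newton polytope of $g$ whose support $I\subseteq[k]$ has at least two elements. Put $\tau_i=\prod_{l\in I\setminus\{i\}}(\alpha_l+1)$. If $f_g$ is $H$-attainable, then $H\ge\alpha_i+\tau_i/2$ for some $i\in I$.*

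*Proof.* Let $v=(1-d,\alpha_1,\dots,\alpha_k,-1)$. Choose weights $\omega\in\mathbb R^{m+1}$ for the variables so that

- the monomials $t_0^{d-1}t_m$ and $t_1^{\alpha_1}\cdots t_k^{\alpha_k}$ have equal weight, and all other monomials of $f_g$ have smaller weight;
- the only integer vectors orthogonal to $\omega$ are the integer multiples of $v$.

Since $\alpha$ is a vertex, the first condition defines a nonempty open subset of $v^\perp$. The second removes countably many proper subspaces of $v^\perp$. So $\omega$ exists. Its coordinates are pairwise distinct, because $v$ has more than two nonzero entries.

Take a tuple witnessing attainability and substitute $\theta^{\omega_l}t_l$ for $t_l$. Rescale each entry and let $\theta\to\infty$. This replaces each entry by its part of largest weight, and the tuple stays in $\mathcal C_H$. After a further rescaling, each $Z_h$ is a single variable, so Lemma 2.2 applies.

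The new $P$ is divisible by the top-weight part of $f_g$, which is a binomial. It therefore has at least two monomials, and they all have the same weight. Consequently, the exponents of $Q$ lie in a progression

$$\mu,\ \mu+v,\ \dots,\ \nu=\mu+jv,\qquad j\ge1,\quad q_\mu\ne0,\quad q_\nu\ne0.$$

Since $\mu$ has at most one negative coordinate, we can choose $i\in I$ with $\mu_l\ge0$ for all $l\in I\setminus\{i\}$. Then

$$\nu_l\ge\alpha_l\qquad\text{for all } l\in I\setminus\{i\}.\tag{6}$$

In particular $\nu\ne0$, so $\nu$ has a unique negative coordinate $c$, and $c\notin I\setminus\{i\}$.

Order $\mathbb Z^{m+1}$ lexicographically, starting with coordinate $i$. This order is invariant under translation, and $\nu$ is the largest exponent of $Q$. Each row of $M_c$ has finitely many nonzero entries. Call a column a *pivot* if it contains the last nonzero entry of some row. The rank of $M_c$ is at least the number of pivots. By looking at row $\nu-\eta$, we see that

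$$\text{every }\eta\in\Gamma_c\text{ with }\eta_l\le\nu_l\text{ for all }l\ne c\text{ is a pivot.}\tag{7}$$

*Case 1: $c\ne i$.* We have $\nu_i\ge0$, and $\nu_i\ge\mu_i+\alpha_i\ge\alpha_i-H_i$. By (6) and (7), $2H_c\ge(\nu_i+1)\tau_i$. Since $\tau_i\ge2$,

$$H\ge H_i+H_c\ge H_i+\nu_i+\tau_i/2\ge\alpha_i+\tau_i/2 .$$

*Case 2: $c=i$.* By (6) and (7), there are at least $\tau_i$ pivots with $\eta_0=\eta_m=0$. We find $2d-2$ more. Since $\mu_i<\nu_i<0$, we have $\mu\in\Gamma_i\setminus\{0\}$. Since $\nu_0,\nu_m\ge0$, we also have $\mu_0\ge d-1$ and $\mu_m\ge1$.

Take any $\eta\in\Gamma_i$ that is supported on $\{0,i,m\}$ and satisfies

$$(\eta_0,\eta_m)\in\big(\{0,\dots,d-1\}\times\{0,1\}\big)\setminus\{(0,0),(d-1,1)\}.$$

Then $\mu-\eta\in\Gamma_i$, and row $\mu-\eta$ has a nonzero entry in column $\eta$. Any other nonzero entry would lie in a column $\eta+j'v$ with $j'\ge1$. But such a vector is negative in coordinate $0$ or $m$, so it is not in $\Gamma_i$. Thus $\eta$ is a pivot. As $d-1\ge\alpha_i$, we get

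$$2H\ge\tau_i+2d-2\ge\tau_i+2\alpha_i.\qquad\square$$

**Proposition 2.4.** *If $g$ is quadratic with signature $(n_+,n_-)$ and $f_g$ is $H$-attainable, then $H\ge\max(n_+,n_-)+1$.*

*Proof.* Let $P=f_gP'$ witness attainability. Then $H\ge2$, and $P'$ is nonzero of degree $H-2$. We may assume $H\le m$, since the claimed bound is at most $m$.

In a tuple of the form (3), the forms $Z_h$ all vanish on some subspace of $\mathbb R^{m+1}$ of codimension $H$. On that subspace, the first entry and all its partial derivatives of order at most $H-2$ vanish. The Grassmannian is compact, so our limit $P$ has the same property on some subspace $U$ of codimension $H$.

At each point of $U$, therefore, $P$ vanishes to order at least $H-1$, whereas $P'$ vanishes to order at most $H-2$. Hence $f_g$ is zero on $U$. But $f_g=t_0t_m-g$ is definite on a subspace of dimension $\max(n_+,n_-)+1$. That subspace meets $U$ only in $0$, so its dimension is at most $H$. □

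### 2.3 FROM INPUT BITS TO COUNTS, WITHOUT AVERAGING

Fix $\lambda\ge1$. For nonempty finite sets $W_1,\dots,W_n\subseteq\mathbb R^E$, write

$$K_r=\lambda\operatorname{conv}(W_r-W_r),\qquad K=\bigcap_rK_r,\qquad W=W_1+\dots+W_n,$$

where sums and differences of sets are taken elementwise. For $n=0$, put $K=\mathbb R^E$ and $W=\{0\}$. Each $K_r$ is convex and symmetric about $0$. Call the sequence *$\lambda$-nested* if $W_{r'}-W_{r'}\subseteq K_r$ whenever $r<r'$.

The scales of the sets may be very different, and the constants below do not depend on them.

**Lemma 2.5.** *For every integer $\Delta\ge0$ there is $C=C(\Delta,\lambda)\ge1$ with the following property. If $W_1,\dots,W_n$ is $\lambda$-nested, $n=\Delta(\Delta+1)/2$, and $p$ is a polynomial of degree at most $\Delta$, then*

$$|p(\sigma+\xi)|\le C\max_W|p|\qquad\text{for all }\sigma\in W,\ \xi\in K.$$

*Proof.* We use induction on $\Delta$. The case $\Delta=0$ is trivial. By translating the sets $W_r$ and the argument of $p$, we may assume that $\sigma=0$ and that every $W_r$ contains $0$. Put $M=\max_W|p|$.

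Let $p_\Delta$ be the homogeneous part of $p$ of degree $\Delta$, and let $B$ be the symmetric multilinear form with $B(\xi,\dots,\xi)=\Delta!\,p_\Delta(\xi)$. Taking $\Delta$ finite differences gives, for any $w_r^0,w_r^1\in W_r$,

$$B(w_1^1-w_1^0,\dots,w_\Delta^1-w_\Delta^0)=\sum_{e\in\{0,1\}^\Delta}(-1)^{\Delta-|e|}\,p(w_1^{e_1}+\dots+w_\Delta^{e_\Delta}).$$

All arguments on the right lie in $W$. By multilinearity, $|B|\le(2\lambda)^\Delta M$ on $K_1\times\dots\times K_\Delta$. Hence

$$|p_\Delta|\le(2\lambda)^\Delta M\quad\text{on }K'=K_1\cap\dots\cap K_\Delta.\tag{8}$$

The set $W'=W_{\Delta+1}+\dots+W_n$ lies in $W$. By nesting, it also lies in $nK'$. Thus $|p-p_\Delta|\le(1+(2\lambda n)^\Delta)M$ on $W'$. There are $\Delta(\Delta-1)/2$ summands in $W'$, so the induction hypothesis bounds $|p-p_\Delta|$ on $K$ by $M$ times a constant depending only on $\Delta$ and $\lambda$. Adding (8) finishes the proof. □

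**Lemma 2.6.** *For every $\Delta\ge1$ there is $\varepsilon=\varepsilon(\Delta,\lambda)>0$ with the following property. Let $W_1,\dots,W_n$ be as in Lemma 2.5, and suppose that all the sets $W_r-W_r$ span the same subspace $V$. Given any $J$ polynomials of degree at most $\Delta/J$, there is $\sigma\in W$ such that each of them has constant sign on $\sigma+\varepsilon K$.*

*Proof.* The set $W+K$ lies in one coset of $V$ and has nonempty interior in it. Polynomials that vanish on the whole coset have constant sign there. Let $p$ be the product of the others, the empty product being $1$. Then $p$ does not vanish identically on $W+K$, so $M=\max_W|p|$ is positive by Lemma 2.5.

Choose $\sigma\in W$ with $|p(\sigma)|=M$. For $\xi\in K$, the polynomial $\theta\mapsto p(\sigma+\theta\xi)$ is bounded by $CM$ on $[-1,1]$. Markov's inequality says that on $[-1,1]$, differentiating a polynomial of degree at most $\Delta$ increases its supremum norm by a factor of at most $\Delta^2$. So our polynomial has no zero with $|\theta|\le\varepsilon=1/(2C\Delta^2)$. Thus no factor of $p$ vanishes on the convex set $\sigma+\varepsilon K$. □

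**Proposition 2.7.** *Suppose that a transformer with $H\ge1$ heads computes, at every length, a fixed function $G$ of the $m$ counts. Let $p_j,Z_h$ be as in Proposition 2.1. There are integers $n,M$ such that, for every integer $L\ge n$, some family of at most $M$ affine maps $\Psi:\mathbb R^m\to\mathbb R^E$ has the following properties.*

1. *None of the functions $Z_h\circ\Psi$ is identically zero.*
2. *If $c,c'\in\{n,\dots,L\}^m$ and $G(c)\ne G(c')$, then $\operatorname{sgn}p_j(\Psi(c))\ne\operatorname{sgn}p_j(\Psi(c'))$ for some $j$ and some $\Psi$ in the family.*

*Proof.* Put

$$\Delta=2sH,\qquad\lambda=2E,\qquad n=\Delta(\Delta+1)/2,\qquad M=(E+1)^{mn},$$

and take $\varepsilon$ from Lemma 2.6. Given $L$, let $N$ be sufficiently large, and let $w_i$ be the vectors from Proposition 2.1. The readout position is excluded from all choices below and always carries $0$.

*Reserving positions.* We run $(E+1)n$ rounds. In round $r$, for each word $l\in[m]$, consider the vectors of its unreserved positions. Among them choose the vertex set $S_{r,l}$ of a simplex of maximal volume within their affine hull. Reserve one position for each of its at most $E+1$ vertices. Put

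$$W_r=S_{r,1}+\dots+S_{r,m}.$$

Every vector under consideration has barycentric coordinates in $[-1,1]$ with respect to $S_{r,l}$. Otherwise, exchanging it for a vertex would increase the volume. The difference of two such vectors is therefore a combination of at most $E$ edge vectors with coefficients in $[-2,2]$. So it belongs to

$$\lambda\operatorname{conv}(S_{r,l}-S_{r,l}).\tag{9}$$

The sets (9) contain $0$, and their sum over $l$ is $K_r$. It follows that the sequence $(W_r)$ is $\lambda$-nested.

In particular, the spans of the sets $W_r-W_r$ form a decreasing chain, which has at most $E+1$ distinct members. Some $n$ consecutive rounds thus have the same span $V$. Keep only these rounds, and define $W$ and $K$ from them. Then $|W|\le M$. Each $\sigma\in W$ is the sum of the vectors at $n$ distinct reserved positions of each word.

*Finding almost equal vectors.* By (9), the vectors of the never-reserved positions of word $l$ lie in one translate of $K$. Put $\delta=\varepsilon/(mL)$. By the standard volume bound in $V$, at most $(1+4/\delta)^E$ translates of $\frac\delta2K$ cover $K$. This number does not depend on $N$. So for large $N$, word $l$ has a set $J_l$ of $L$ never-reserved positions whose vectors have pairwise differences in $\delta K$. Let $\bar w_l$ be one of these vectors.

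*The maps.* For $\sigma\in\mathbb R^E$, define

$$\Psi_\sigma(c)=w_0+\sigma+\sum_{l=1}^m(c_l-n)\,\bar w_l .$$

Our family consists of the maps $\Psi_\sigma$ with $\sigma\in W$.

For $\sigma\in W$ and $c\in\{n,\dots,L\}^m$, form an input $z(\sigma,c)$ as follows. Put ones at reserved positions representing $\sigma$ and at $c_l-n$ positions of each $J_l$, and put zeros everywhere else. Its vector of counts is $c$. Replacing the vectors from $J_l$ by $\bar w_l$ makes at most $mL$ errors, each in $\delta K$, so

$$\Phi(z(\sigma,c))\in\Psi_\sigma(c)+\varepsilon K.\tag{10}$$

For $c=(n,\dots,n)$ there is no error, and hence $Z_h(\Psi_\sigma(c))>0$. This proves the first property.

For the second, apply Lemma 2.6 to the $2s$ polynomials $\sigma\mapsto p_j(\Psi_\sigma(c))$ and $\sigma\mapsto p_j(\Psi_\sigma(c'))$. For the resulting $\sigma\in W$, relation (10) shows that each $p_j$ has the same sign at $\Psi_\sigma(c)$ as at $\Phi(z(\sigma,c))$. The same holds for $c'$. The transformer answers differently on these two inputs, so by (2) one of the signs differs. □

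### 2.4 CONCLUSION

**Proposition 2.8.** *If a transformer with $H$ heads computes $\mathsf{Graph}_{g,N}$ for all $N$, then $f_g$ is $H$-attainable.*

*Proof.* The target is not constant, so $H\ge1$. For an integer $R\ge n$, apply Proposition 2.7 with $L=g(2R,\dots,2R)$. For each $a\in\{R+1,\dots,2R\}^k$, the count vectors

$$(a,g(a)-1)\quad\text{and}\quad(a,g(a))$$

lie in $\{n,\dots,L\}^m$ and have different answers. By the pigeonhole principle, one polynomial $p_j\circ\Psi$ has different signs at these two points for at least $R^k/(sM)$ values of $a$. Call these values *good*.

Let $\widetilde\Psi$ be the linear map with $\widetilde\Psi(1,u,v)=\Psi(Ru,R^dv)$ for $u\in\mathbb R^k$ and $v\in\mathbb R$. The tuple

$$(p_j\circ\widetilde\Psi,\ Z_1\circ\widetilde\Psi,\dots,Z_H\circ\widetilde\Psi)$$

belongs to $\mathcal C_H$, and its entries are nonzero. Scale each entry so that its coefficient vector has norm one, and call the first entry $P_R$. Along a subsequence $R\to\infty$, the tuples converge to a tuple in $\mathcal C_H$ with nonzero entries. Call its first entry $P$.

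If $a$ is good, then $P_R(1,a/R,v)=0$ for some $v$ within $R^{-d}$ of $g(a/R)$. Fix $\eta>0$. By uniform convergence and uniform continuity on compact sets, for all large $R$ in the subsequence we have

$$|P(1,u,g(u))|\le\eta\qquad\text{whenever $a$ is good and }u\in a/R+[-1/R,0]^k .$$

These cubes lie in $[1,2]^k$, and their union has volume at least $1/(sM)$. Letting $\eta\to0$, we see that the polynomial $P(1,u,g(u))$ vanishes on a set of positive measure, and hence identically. Thus $v-g(u)$ divides $P(1,u,v)$. Homogenizing, $f_g$ divides $P$. □

*Proof of the lower bounds in Theorems 1.1–1.3.* By Proposition 2.8, $f_g$ is $H$-attainable. For Theorem 1.3, apply Proposition 2.4.

For Theorem 1.2, comparing degrees gives $H\ge d$. If the vertex has two nonzero entries, then $d\ge\alpha_1+\tau/2$ and we are done. Otherwise, Proposition 2.3 gives $H\ge\alpha_i+\tau_i/2$ for some $i$. Number the variables so that $\alpha_1$ is the largest entry. Then $\tau_1=\tau$, and for $i\ne1$,

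$$\Big(\alpha_i+\frac{\tau_i}2\Big)-\Big(\alpha_1+\frac{\tau_1}2\Big)=(\alpha_1-\alpha_i)\Big(\frac12\prod_{l\ne1,i}(\alpha_l+1)-1\Big)\ge0 .$$

For Theorem 1.1, take $\alpha_1=1$ and $\tau=2^{k-1}$. □

## 3 THE UPPER BOUND

Write $a_j=|x^j|$ and $b=|y|$. We describe a head by its unnormalized attention weights and its scalar values. A weight is a positive number depending on $N$, the word and the bit. A value depends on the word, the index $i$ within the word and the bit, but not on $N$.

Any finite collection of such heads comes from one length-independent encoding. Give each head its own block of coordinates. At the $i$-th letter of any word, this block stores the value, the indicator vector of the pair (word, bit) as the key, and the $2m$ logarithms of the weights for length $N=i$ as the query. Reading out at the last position then produces the required weights.

Let $A(a)=\sum_jA_ja_j$ and $\ell(a)=\sum_j\ell_ja_j$ be fixed linear forms with $\sum_j\ell_j\ge0$. Let $\varepsilon,\kappa>0$, possibly depending on $N$, satisfy $\varepsilon\ell_j<1$ for all $j$. Our basic head is

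| token | weight | value |
|---|---|---|
| bit $0$ in $x^j$ | $1-\varepsilon\ell_j$ | $0$ |
| bit $1$ in $x^j$ | $1$ | $A_j$ |
| either bit in $y$ | $\kappa+\varepsilon\sum_j\ell_j$ | $0$ |

Its output is

$$\frac{A(a)}{Z+\varepsilon\ell(a)},\qquad Z=(k+\kappa)N.\tag{11}$$

*Proof of the upper bounds in Theorems 1.1 and 1.2.* We move the highest power to the other side of the inequality. One group of heads approximates $a_2^{\alpha_2}\cdots a_k^{\alpha_k}$, and another divides $b+\frac12$ by an approximation of $a_1^{\alpha_1}$.

Put $\varepsilon=1/d$ and $(\beta_2,\dots,\beta_k)=(\alpha_2,\dots,\alpha_{k-1},\alpha_k-1)$, and let $r=\sum_j\beta_j$. For every integer vector $e$ with $0\le e_j\le\beta_j$, take a head (11) with $A=a_k$ and $\ell=\ell_e=\sum_{j\ge2}e_ja_j$. There are $\alpha_k\tau/(\alpha_k+1)$ such heads. Combine them as

$$S_1=\sum_eC_e\,\frac{a_k}{Z+\varepsilon\ell_e(a)},\qquad C_e=\prod_{j\ge2}(-1)^{e_j}\binom{\beta_j}{e_j}.$$

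Up to the sign $(-1)^r$, summation against $C_e$ is the mixed finite difference of order $\beta$ in $e$. Hence $\sum_eC_e\ell_e(a)^n$ is zero for $n<r$, and equals $(-1)^rr!\prod_{j\ge2}a_j^{\beta_j}$ for $n=r$. Expanding in powers of $1/Z$ gives, for fixed $N$ and $\kappa\to\infty$,

$$S_1=\theta\,\big(a_2^{\alpha_2}\cdots a_k^{\alpha_k}+O(1/Z)\big),\qquad\theta=\frac{r!\,\varepsilon^r}{Z^{r+1}}.\tag{12}$$

Next let $\delta>0$ and $\lambda=\theta\delta^{1-\alpha_1}$. For large $\kappa$ we have $N\lambda<\delta$. For each $h=1,\dots,\alpha_1$, take the following head. The token $y_i$ has weight $\lambda$ and value $y_i+\frac12\mathbf 1\{i=1\}$. Every other token has value $0$ and weight $(h\delta-N\lambda)/(kN)$, increased by $1$ for the ones of $x^1$. The output is $\lambda(b+\frac12)/(a_1+h\delta)$.

Put $U(a_1)=\prod_{h=1}^{\alpha_1}(a_1+h\delta)$, which is positive. By partial fractions,

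$$S_2=\sum_{h=1}^{\alpha_1}\frac{1}{\prod_{h'\ne h}(h'-h)}\cdot\frac{\lambda(b+\frac12)}{a_1+h\delta}=\theta\,\frac{b+\frac12}{U(a_1)}.\tag{13}$$

The readout is $S_2-S_1$, and its coefficients do not depend on $N$. By (12) and (13), it has the sign of

$$b+\tfrac12-U(a_1)\big(a_2^{\alpha_2}\cdots a_k^{\alpha_k}+O(1/Z)\big).$$

For each $N$ there are finitely many inputs. Choose first $\delta$ small and then $\kappa$ large, so that on all of them this number differs from $b+\frac12-g(a)$ by less than $\frac12$. Since $b-g(a)$ is an integer, the readout is positive exactly when $b\ge g(a)$. □

*Proof of the upper bound in Theorem 1.3.* Let $r=\max(n_+,n_-)$. Diagonalize $g$, and pair positive with negative squares as far as possible using $u^2-v^2=(u+v)(u-v)$. This writes $g=\sum_{h=1}^rA^{(h)}\ell^{(h)}$ with real linear forms. By changing the signs of both factors where needed, we make the coefficient sum of each $\ell^{(h)}$ nonnegative.

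Put $\kappa=\varepsilon/(kN)$, and take the $r$ heads (11) given by the pairs $(A^{(h)},\ell^{(h)})$. Add one head with $A=-\sum_hA^{(h)}$ and $\ell=0$, in which the value of $y_i$ is changed to $y_i+\frac12\mathbf 1\{i=1\}$. The sum of the $r+1$ outputs is

$$S=\frac{\kappa(b+\frac12)}{Z}-\varepsilon\sum_{h=1}^r\frac{A^{(h)}(a)\,\ell^{(h)}(a)}{Z\,(Z+\varepsilon\ell^{(h)}(a))}.$$

As $\varepsilon\to0$, we have $Z\to kN$ and $(kN)^2S/\varepsilon\to b+\frac12-g(a)$. For each $N$, a sufficiently small $\varepsilon$ therefore gives the correct sign on all inputs. □

*Proof of Corollary 1.4.* The case of one variable is the theorem of Anonymous (2026) that $\operatorname{hd}(a_1^d)=d$. For $k=2$, and for $k=3$ with $\alpha_3=1$, the upper bound in Theorem 1.2 equals $d$.

In the remaining cases it suffices to check that $\tau>2(\alpha_2+\dots+\alpha_k)$. For $k=3$ the difference is $(\alpha_2-1)(\alpha_3-1)>0$. For $k\ge4$, start from $(\alpha_2+1)(\alpha_3+1)\ge2(\alpha_2+\alpha_3)$ and include the other exponents one at a time. Each new exponent $\alpha_l$ raises the left side by at least $4\alpha_l$ and the right side by $2\alpha_l$. □

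## AI TOOLS USAGE

The question, the proofs and the text were produced by an AI model, starting from the paper of Anonymous (2026). The proofs have not been checked in a proof assistant.
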